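\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The Exploitability of Observable Perfect Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observable perfect equilibrium (OPE) is a refinement of Nash equilibrium that depends on the actions observed so far and is meant to be recomputed during play. Each computed strategy is a Nash equilibrium strategy, but the strategy actually played need not be. We determine how large the gap can be in the no-limit clairvoyance poker game that motivated the concept, extended to $D$ betting rounds and to a deck with one winning hand and several losing hands. Assuming that always folding is not optimal, we prove that the OPE response to every bet is unique, and we give it in closed form. The worst-case exploitability of the resulting agent, over all stack and deck sizes, is
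\[
(1+o(1))\,2^{\lfloor (D-1)^2/4\rfloor-1}
\]
initial pots per hand as $D\to\infty$. An agent that always folds is exploitable for less than one pot. Community cards increase the worst-case loss even when they have no effect on payoffs. With $C\ge3$ possible cards between rounds and a minimum bet of $1/(C-2)$ of the pot, we find the leading term of the exponent. If the stack is $n\ge2$ and $C\ge8n$, two rounds already make the agent as exploitable as one that calls every bet.
\end{abstract}

\section{Introduction}
\label{se:intro}

The main reason to follow a Nash equilibrium strategy in a two-player zero-sum game is that no opponent can hold us below the value of the game. Many strategies may share this guarantee while responding very differently to mistakes. Refinements such as trembling-hand perfect~\cite{Selten}, quasi-perfect~\cite{vanDamme}, and one-sided quasi-perfect equilibrium~\cite{Farina} choose among them. Each prescribes one strategy for the whole game, so the guarantee is kept.

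Ganzfried~\cite{OPE} proposed a refinement of a different kind. An \emph{observable perfect equilibrium} (OPE) forces the opponent to tremble only into the actions that we have seen, and lets him choose the private information with which he does so. Ganzfried proved that an OPE exists, is a Nash equilibrium, and can be computed in polynomial time in two-player zero-sum games. In a one-round poker game it selects the calling probability $\frac59$ from an interval that the earlier refinements do not narrow. For longer games he proposed recomputing the OPE after each observation, and argued that this keeps the equilibrium guarantee that endgame solving~\cite{Endgame} loses.

We show that the guarantee does not pass from the strategies computed to the strategy played, and we measure the failure in the multi-round version of the same poker game. Throughout we exclude the trivial instances in which always folding is optimal.
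\begin{itemize}
\item The OPE response to each bet is unique and has a closed form (Theorem~\ref{th:form}). It raises the calling probability in every later round on account of a single early mistake.
\item With $D$ rounds and no community cards, the worst-case exploitability over stack and deck sizes is $(1+o(1))2^{\lfloor (D-1)^2/4\rfloor-1}$ initial pots (Theorem~\ref{th:main}). With four rounds the agent can already be more exploitable than one that always folds.
\item With $C\ge3$ equally likely, payoff-irrelevant community cards between rounds, and a minimum bet of $1/(C-2)$ of the pot, we find the leading term of the exponent (Theorem~\ref{th:main}). Adding one round and one such card, with $C\ge16$, to Ganzfried's example makes the agent as exploitable as one that always calls (Proposition~\ref{pr:call}).
\end{itemize}
Since the responses are unique, no rule for choosing among OPEs avoids these losses.

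It is known that pieces of different equilibria need not combine into an equilibrium. The closest result is due to \v{S}ustr et al.~\cite{Sustr}, who call an agent \emph{locally consistent} if each of its decisions agrees with some equilibrium. They show in a variant of matching pennies and in Kuhn poker that such an agent can be exploited when it selects among the equilibria inconsistently. They also show that consistency with a refinement, subgame perfection, removes the problem under perfect information. In our game a refinement determines every decision, the problem remains, and we obtain matching bounds on its size.

Safe subgame solving~\cite{Burch,Moravcik,Brown} avoids the problem by carrying bounds on the opponent's values from one computation to the next, and has recently been combined with equilibrium refinements~\cite{Kubicek}. Brown and Sandholm~\cite{Brown} call the cost of an opponent's mistake a \emph{gift}, and point out that a gift must be divided among the subgames that follow a chance move. The effect of community cards below is an instance of their observation. Our bound without community cards has a different cause, which is that OPE spends the same gift repeatedly along one path of play.

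We use the standard model of finite two-player zero-sum extensive-form games with perfect recall, and take the role of player 2. If $u$ is player 1's expected payoff and $v$ is the value of the game, the \emph{exploitability} of our strategy $y$ is $\max_x u(x,y)-v$. We call $y$ a \emph{Nash strategy} if its exploitability is zero. Strategies are represented in sequence form~\cite{Koller}, in which $u$ is bilinear.

\section{Observable Perfect Play}
\label{se:ope}

We consider zero-sum games $\Gamma$ of the following kind.
\begin{itemize}
\item Player 1 is privately dealt one of $k$ hands uniformly at random.
\item All later moves, by the players or by chance, are public.
\item The available actions and the chance probabilities do not depend on the hand.
\end{itemize}
A \emph{plan} specifies an action of player 1 at each public history where he moves. It is \emph{consistent} with a public history $h$ if it takes all of his actions in $h$. A strategy for player 1 is equivalent to a distribution over plans for each hand.

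\begin{definition}[\cite{OPE}]
\label{de:ope}
Fix an observed public history $h$. For $0<\epsilon<1$, let $\Gamma_\epsilon$ be $\Gamma$ with the added constraint
\[
\sum_{\text{hands }\tau}\Pr[\text{the plan used with }\tau\text{ is consistent with }h]\ge\epsilon .
\]
An \emph{observable perfect equilibrium relative to $h$} is a limit of Nash equilibria of games $\Gamma_\epsilon$ along a sequence $\epsilon\to0$.
\end{definition}

This is the constraint $\mathbf c^T\mathbf x_1\ge\epsilon$ in Ganzfried's formulation for extensive-form games. It implies the same constraint for every earlier observed action of player 1.

\begin{definition}
An \emph{OPE agent} is a strategy for player 2 whose action probabilities at each decision history $h$ are those of some OPE relative to $h$.
\end{definition}

Against a strategy $y$, let $B_\tau(y)$ be player 1's best payoff with hand $\tau$, and let $B^h_\tau(y)$ be his best payoff among plans consistent with $h$. The \emph{margin} of $y$ at $h$ is
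\[
m_h(y)=\min_\tau\bigl(B_\tau(y)-B_\tau^h(y)\bigr).
\]
Similar margins are used in subgame solving~\cite{Moravcik,Brown}. The next lemma extends the maximin interpretation that Ganzfried gives for his example.

\begin{lemma}
\label{le:margin}
An OPE relative to $h$ exists. In every such OPE, player 2 uses a Nash strategy that maximizes $m_h$ among Nash strategies.
\end{lemma}

\begin{proof}
Existence follows from the minimax theorem and compactness. Let $B=\sum_\tau B_\tau$. The cheapest way for player 1 to satisfy the constraint is to put probability $\epsilon$ on a best consistent plan with a hand that attains the margin. His best payoff against $y$ in $\Gamma_\epsilon$ is therefore $(B(y)-\epsilon m_h(y))/k$.

Let $y_\epsilon$ be an equilibrium strategy of $\Gamma_\epsilon$ and let $y'$ be any Nash strategy of $\Gamma$. Since $y_\epsilon$ minimizes $B-\epsilon m_h$ and $y'$ minimizes $B$,
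\[
0\le B(y_\epsilon)-B(y')\le\epsilon\bigl(m_h(y_\epsilon)-m_h(y')\bigr).
\]
Both $B$ and $m_h$ are continuous and bounded. Every limit $y$ of the $y_\epsilon$ thus has $B(y)=B(y')$ and $m_h(y)\ge m_h(y')$.
\end{proof}

\section{No-limit poker}
\label{se:poker}

The \emph{$D$-round no-limit clairvoyance game} has the following rules.
\begin{itemize}
\item Player 1 is dealt one of $k\ge2$ hands uniformly at random. One hand wins at showdown and the others lose.
\item The initial pot is 1, and each player has a stack of $n\ge1$ chips.
\item In each of $D$ rounds, player 1 bets an integral amount from his remaining stack. A bet of 0 is a \emph{check}. Facing a positive bet, player 2 calls or folds. If he never folds, there is a showdown.
\item Before each round except the first, a \emph{community card} is drawn publicly, independently and uniformly from $C$ possibilities. It has no effect on the showdown.
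\end{itemize}
We take either $C=1$, which is the game without community cards, or $C\ge3$. When $C\ge3$ we impose a \emph{minimum bet}: a positive bet must be all-in or at least $1/(C-2)$ times the current pot. We treat the antes as sunk, which adds a constant to player 1's payoffs. Ganzfried's example has $D=1$ and $n=k=2$.

Consider a history $h=(x_1,c_2,x_2,\dots,c_j,x_j)$ of bets and community cards, in which all positive bets before round $j$ were called. Write $h_i$ for its prefix through the bet of round $i$. Let $P_i=1+2(x_1+\dots+x_i)$ be the pot once that bet is called, and put
\[
\rho_i=\frac{P_i}{P_{i-1}},\qquad
\mu_i=\frac{P_{i-1}}{P_{i-1}+x_i}=\frac{2}{1+\rho_i},\qquad
f_i=\mu_i\rho_i\in[1,2),\qquad
M_i=f_1\cdots f_i .
\]
Here $\mu_i$ is the familiar calling probability at which a bluff breaks even. Let $F_i$ be the largest value of $f_{i+1}\cdots f_D$ over legal continuations of $h_i$, and call a sequence of bets attaining it an \emph{optimal continuation}. Set
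\[
V_i=M_iF_i,\qquad V=V_0,\qquad g_i=V_{i-1}/V_i\ge1 .
\]
Then $1<V<2^D$ and $V_D=M_D$. We will see that $V$ is the equilibrium payoff of the winning hand when $k>V$. The factor $g_i$ measures the mistake made in round $i$. Finally define
\begin{equation}
\label{eq:rec}
\Lambda_0=1,\qquad \Lambda_i=g_i\bigl(1+C(\Lambda_{i-1}-1)\bigr).
\end{equation}

\begin{theorem}
\label{th:form}
Suppose $k>V$, and let $h$ end with a positive bet in round $j$. Every OPE relative to $h$ calls this bet with probability
\[
\min\{1,\Lambda_j\mu_j\}.
\]
In particular, the OPE agent is unique.
\end{theorem}

For $D=1$, $n=2$ and a bet of 1, we have $V=\frac53$, $V_1=\frac32$ and $\mu_1=\frac12$, and we recover the probability $\frac59$.

We need some notation for the proof. The community cards agree with $h$ through round $i$ with probability $q_i=C^{1-i}$. By induction, (\ref{eq:rec}) is equivalent to
\begin{equation}
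\label{eq:Lambda}
\Lambda_j=1+\frac{S_j}{q_jV_j},\qquad\text{where}\quad S_j=\sum_{i=1}^j q_i(V_{i-1}-V_i).
\end{equation}
When $C=1$ this says that $\Lambda_j=V/V_j$.

Given a strategy for player 2, let $\beta_i$ be its calling probability at $h_i$, with $\beta_i=1$ after a check. Its sequence form consists of the numbers $r_i=r(h_i)=\beta_1\cdots\beta_i$. The only constraints on them are $r_0=1$ and $0\le r_i\le r_{i-1}$, with $r_i=r_{i-1}$ after a check. Define
\[
Q_i=r_iP_i,\qquad w_i=1+\sum_{l\le i}r_lx_l,\qquad \ell_i=Q_i-w_i,\qquad \Delta_i=\ell_i-\ell_{i-1}.
\]
The winning hand collects the initial pot and every called bet. A losing hand that makes the same bets receives $P_D$ less whenever there is a showdown. So with a plan $\pi$ the winning hand \emph{wins} $W(\pi)=\Ex[w_D]$ and a losing hand \emph{loses} $L(\pi)=\Ex[\ell_D]$, where the expectation is over the community cards. Both quantities are affine in $r$.

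Since $P_i-x_i=P_{i-1}/\mu_i$, we have
\begin{equation}
\label{eq:Delta}
\Delta_i=Q_{i-1}\Bigl(\frac{\beta_i}{\mu_i}-1\Bigr)=\frac{Q_i}{f_i}-Q_{i-1}.
\end{equation}
In particular $\Delta_i=0$ after a check. Dividing by $M_{i-1}$ and summing gives $Q_D/M_D=1+\sum_i\Delta_i/M_{i-1}$. As $\ell_0=0$, it follows that
\begin{equation}
\label{eq:w}
w_D=M_D+\sum_{i=1}^D\Bigl(\frac{M_D}{M_{i-1}}-1\Bigr)\Delta_i .
\end{equation}

The next lemma expresses the payoff of the winning hand in terms of the losses of a family of bluffs. It shows that we can make bluffing more costly only by paying more to the winning hand.

\begin{lemma}
\label{le:bluffs}
Let $h$ end with a positive bet in round $j$. There are a plan $\pi$ consistent with $h$ and plans $\pi_s$, piecewise constant in $s>0$, such that against every strategy of player 2,
\begin{equation}
\label{eq:cert}
W(\pi)=V-S_j+\int_0^\infty L(\pi_s)\,ds .
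\end{equation}
For $s\ge V-1$ the plan $\pi_s$ always checks. Moreover, the rounds $i\le j$ with $x_i>0$ have thresholds $\theta_i$, strictly decreasing in $i$ and with $\theta_j=f_jF_j-1>0$, such that:
\begin{enumerate}
\item[(a)] if $s<\theta_i$, then $\pi_s$ is consistent with $h_i$;
\item[(b)] if in addition $s$ is close enough to $\theta_i$, then $\pi_s$ only checks after $h_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ make the bets of $h$ while the community cards agree with $h$. Once a card differs or round $j$ is over, it follows a fixed optimal continuation. If the cards first differ in round $i+1\le j$ then $M_D=V_i$, and if they agree through round $j$ then $M_D=V_j$. Hence
\[
\Ex[M_D]=\sum_{i=1}^{j-1}(q_i-q_{i+1})V_i+q_jV_j=V-S_j .
\]
Let $Z_i$ be the expectation of $M_D$ under $\pi$ given the history through round $i$, and let $T_i=Z_i/M_{i-1}-1\in[0,V-1]$. That history determines $\Delta_i$, so (\ref{eq:w}) gives
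\begin{equation}
\label{eq:T}
W(\pi)=V-S_j+\Ex\Bigl[\sum_i T_i\Delta_i\Bigr].
\end{equation}

We claim that $T_i>T_{i'}$ whenever a play of $\pi$ has positive bets in rounds $i<i'$. Suppose first that $C=1$, or that the history through round $i$ is not a proper prefix of $h$. Then $M_D$ is already determined, so $Z_{i'}=Z_i$, and the claim follows from $M_{i'-1}\ge M_i>M_{i-1}$.

Otherwise $C\ge3$ and the history is $h_i$ with $i<j$. The bet $x_i$ is not all-in, because $x_j>0$. The minimum bet rule gives $(C-2)x_i\ge P_{i-1}$, which is equivalent to $f_i\ge C/(C-1)$. The next card differs from $h$ with probability $1-1/C$, so $Z_i>(1-1/C)V_i$. Therefore
\[
T_i+1>(1-1/C)f_iF_i\ge F_i=\frac{V_i}{M_i}\ge\frac{Z_{i'}}{M_{i'-1}}=T_{i'}+1,
\]
which proves the claim.

Let $\pi_s$ follow $\pi$ until it is about to make a positive bet with $T_i\le s$, and check from then on. By the claim, it makes exactly those positive bets of $\pi$ that have $T_i>s$. Thus $L(\pi_s)=\Ex[\sum_i\Delta_i\mathbf 1\{T_i>s\}]$, with the expectation taken under $\pi$. Integrating over $s$ and using (\ref{eq:T}) gives (\ref{eq:cert}). Let $\theta_i$ be the value of $T_i$ at $h_i$. Then $\theta_j=V_j/M_{j-1}-1=f_jF_j-1$, and (a) and (b) follow from the claim and the finiteness of the game.
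\end{proof}

We can now describe the Nash strategies. The value of the multi-round game and the optimality of the calling probabilities $\mu_i$ are classical~\cite{Chen,Ferguson}; we include the short proof for our rules.

\begin{proposition}
\label{pr:nash}
If $k\le V$, always folding is a Nash strategy. If $k>V$, the value of the game is $V/k<1$, and a strategy is Nash if and only if
\begin{equation}
\label{eq:nash}
W(\pi)\le V\quad\text{and}\quad L(\pi)\ge0\qquad\text{for every plan }\pi .
\end{equation}
Against such a strategy, the best payoffs of the winning and losing hands are exactly $V$ and $0$.
\end{proposition}

\begin{proof}
Fix a strategy of player 2, and let $a\ge1$ and $b\ge0$ be the best payoffs of the winning and losing hands. Player 1's best payoff is $(a+(k-1)b)/k$. Some optimal sequence of bets starts with a positive bet, since checks can be moved to the end. Applying Lemma~\ref{le:bluffs} to that bet, for which $S_1=0$, gives $a\ge V-(V-1)b$. Hence
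\[
a+(k-1)b\ge V+(k-V)b .
\]
If $k\le V$, this shows $a+(k-1)b\ge k$ when $b\le1$, and the same bound is immediate when $b>1$. Always folding attains it.

Now let $k>V$. Calling with probability $\mu_i$ everywhere makes every $\Delta_i$ zero, so it has $b=0$ and $a=V$ by (\ref{eq:w}). The displayed inequality shows that this is optimal, and that a strategy is optimal exactly when $b=0$ and $a\le V$, in which case $a=V$.
\end{proof}

From now on we assume $k>V$. The margin of a Nash strategy is then
\begin{equation}
\label{eq:m}
m_h=\min_{\pi\text{ consistent with }h}\ \min\{V-W(\pi),\,L(\pi)\}.
\end{equation}
We use (\ref{eq:m}) as the definition of $m_h$ for any vector $r$ satisfying (\ref{eq:nash}), even if it is not a strategy. It is concave in $r$.

\begin{lemma}
\label{le:relax}
Let $h$ end with a positive bet in round $j$, and let $m^*_h=S_j/(f_jF_j)$.
\begin{enumerate}
\item[(a)] Every Nash strategy has $m_h\le m_h^*$. Equality implies $\beta_j=\Lambda_j\mu_j$.
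\item[(b)] Let $r^h$ be the vector obtained by taking $\beta_j=\Lambda_j\mu_j$ at $h$ and $\beta=\mu$ at all other histories. It satisfies (\ref{eq:nash}) and has $m_h=m_h^*$. It satisfies every sequence-form constraint except possibly $r(h)\le r(h_{j-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the plans of Lemma~\ref{le:bluffs}. We have $L(\pi_s)\ge m_h$ for $s<\theta_j$, and $L(\pi_s)\ge0$ for all $s$. Thus
\[
V-m_h\ge W(\pi)\ge V-S_j+(f_jF_j-1)m_h ,
\]
so $m_h\le m^*_h$. Suppose equality holds. Then $L(\pi_s)=m^*_h$ for almost all $s<\theta_j$, and $L(\pi_s)=0$ for almost all $s>\theta_j$.

We show by induction that, along $h$, we have $\ell_i=0$ for $i<j$ and $q_j\ell_j=m_h^*$. Assume $\ell_0=\dots=\ell_{i-1}=0$. If $x_i=0$ then $i<j$ and $\ell_i=0$. Otherwise choose a non-exceptional $s$ just below $\theta_i$, with $s>\theta_j$ if $i<j$. By Lemma~\ref{le:bluffs},
\[
L(\pi_s)=q_i\ell_i+R,
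\]
where $R$ is the contribution of the card sequences that differ from $h$ by round $i$. We compare $\pi_s$ with two other plans.
\begin{itemize}
\item The first follows $\pi_s$, except that it checks from round $i$ on if the cards agree with $h$ through round $i$. It loses $q_i\ell_{i-1}+R=R$. Hence $R\ge0$.
\item The second makes the bets of $h_i$ while the cards agree with $h$, and otherwise checks. It loses $q_i\ell_i$. Hence $q_i\ell_i\ge0$. If $i=j$ this plan is consistent with $h$, so $q_j\ell_j\ge m^*_h$.
\end{itemize}
For $i<j$ we have $L(\pi_s)=0$, which forces $\ell_i=0$. For $i=j$ we have $L(\pi_s)=m_h^*$, which forces $q_j\ell_j=m^*_h$. This completes the induction.

By (\ref{eq:Delta}) we now have $Q_{j-1}=M_{j-1}$. By (\ref{eq:Lambda}) we have $\Delta_j=m_h^*/q_j=M_{j-1}(\Lambda_j-1)$. Using (\ref{eq:Delta}) again gives $\beta_j=\Lambda_j\mu_j$.

(b) Under $r^h$ the only nonzero $\Delta$ can occur at $h$, where it equals $M_{j-1}(\Lambda_j-1)=m_h^*/q_j$. A plan not consistent with $h$ therefore has $L=0$ and $W=\Ex[M_D]\le V$. A consistent plan has $L=m_h^*$. It also has $M_D\le V_i$ whenever the cards agree with $h$ through round $i\le j$, so $\Ex[M_D]\le V-S_j$. By (\ref{eq:w}),
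\[
W\le V-S_j+(f_jF_j-1)m_h^*=V-m^*_h .
\]
The last assertion holds because $\Lambda_j\mu_j>0$ and all the other factors $\beta$ are probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:form}]
Let $r$ be player 2's strategy in an OPE relative to $h$. By Lemma~\ref{le:margin} it maximizes $m_h$ among Nash strategies. If $\Lambda_j\mu_j\le1$, then $r^h$ is a Nash strategy. So $m_h(r)=m_h^*$, and Lemma~\ref{le:relax}(a) gives the result.

Suppose $\Lambda_j\mu_j>1$. Let $i$ be the first round before $j$ with $r(h_i)=0$, or let $i=j$ if there is none. In both cases $x_i>0$ and $r(h_{i-1})>0$. Also $m_h(r)=m_{h_i}(r)$, since bets that come after a certain fold do not affect payoffs.

Assume that $\beta_i<1$. For small $\eta>0$ the vector $r'=(1-\eta)r+\eta r^{h_i}$ satisfies all sequence-form constraints and (\ref{eq:nash}), so it is a Nash strategy. Every plan consistent with $h$ is consistent with $h_i$, and therefore
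\[
m_{h_i}(r)=m_h(r)\ge m_h(r')\ge m_{h_i}(r')\ge(1-\eta)m_{h_i}(r)+\eta m^*_{h_i}.
\]
Thus $m_{h_i}(r)\ge m^*_{h_i}$, and Lemma~\ref{le:relax}(a) gives $\beta_i=\Lambda_i\mu_i$. If $i<j$ this contradicts $\beta_i=0$, and if $i=j$ it contradicts $\Lambda_j\mu_j>1$. So $\beta_i=1$, which means that $i=j$ and $\beta_j=1$.
\end{proof}

\section{Exploitability}
\label{se:expl}

By Theorem~\ref{th:form} the OPE agent always has $\beta_i\ge\mu_i$. So $\ell_D\ge0$, and a losing hand can do no better than to check. The agent's calling probabilities do not depend on which community cards appear. Its exploitability is therefore exactly
\begin{equation}
\label{eq:expl}
\frac{\max w_D-V}{k},
\end{equation}
where the maximum is over legal sequences of bets. For comparison, always folding has exploitability $1-V/k<1$, and always calling has exploitability $(n+1-V)/k$.

Let $E(D,C)$ be the supremum of (\ref{eq:expl}) over all stacks $n$ and all $k>V$.

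\begin{theorem}
\label{th:main}
As $D\to\infty$,
\[
E(D,1)=(1+o(1))\,2^{\lfloor (D-1)^2/4\rfloor-1}.
\]
For each fixed $C\ge3$, under the minimum bet rule and with $\gamma=\log_2C$,
\[
\log_2E(D,C)=\frac{(1+\gamma)^2}{2(2+\gamma)}\,D^2+O(D).
\]
\end{theorem}

The lower bound comes from checking for several rounds and then making very large bets. The next lemma will show that intermediate bet sizes cannot do asymptotically better. All logarithms are to base 2, and $\gamma=0$ when $C=1$. For $e\in\{1,2\}$ define
\[
\psi_e(t)=t(D-e-t)+\gamma\left(\binom D2-\binom t2\right),\qquad
\Psi_e=\max_{t\in\{0,\dots,D\}}\psi_e(t).
\]

\begin{lemma}
\label{le:opt}
Fix $C$ and let $D$ be sufficiently large. For $e\in\{1,2\}$, every stack, every legal sequence of bets, and every $\lambda$ with $0\le\lambda\le\log(V/M_D)$,
\[
\sum_{i=1}^D\min\Bigl\{\log\frac{1+\rho_i}{2},\ \lambda+\gamma(i-1)\Bigr\}-e\lambda\ \le\ \Psi_e+\frac2D .
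\]
\end{lemma}

\begin{proof}
Call round $i$ \emph{small} if $\rho_i\le D^3$. Let $t$ be the number of small rounds, and let $\sigma\in[0,t]$ be the sum of $\log f_i$ over them. In every other round, $1-\log f_i=\log(1+1/\rho_i)\le2/D^3$. Since $V<2^D$,
\begin{equation}
\label{eq:budget}
\lambda\le\sum_{i=1}^D(1-\log f_i)\le t-\sigma+2/D^2 .
\end{equation}

Let $K=6\log D$. We claim that $\log\frac{1+\rho_i}2\le K\log f_i$ in every small round. If $\rho_i\le3$, then $f_i\le\frac32$ and $\frac{1+\rho_i}{2}=\frac1{2-f_i}\le f_i^2$, because $f^2(2-f)-1=(f-1)(1+f-f^2)\ge0$ on $[1,\frac32]$. If $3<\rho_i\le D^3$, then $\log f_i>\frac12$ and $\log\frac{1+\rho_i}2\le3\log D$. This proves the claim.

Bound each minimum by its first argument in the small rounds and by its second argument in the other $D-t$ rounds. The expression in the lemma is then at most
\[
K\sigma+(D-t-e)\lambda+\gamma\left(\binom D2-\binom t2\right).
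\]
If $D-t-e\ge K$, then by (\ref{eq:budget}) this is at most $\psi_e(t)+2/D$. Otherwise, since $\sigma,\lambda\le D$, it is at most $2KD+\gamma(K+2)D=O(D\log D)$. For large $D$ this is less than $\lfloor(D-e)^2/4\rfloor\le\Psi_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $\psi_1(t)=t(D-t)+\gamma(D^2-t^2)/2+O(D)$, and the main term is largest at $t=D/(2+\gamma)$. Hence
\[
\Psi_1=\frac{(1+\gamma)^2}{2(2+\gamma)}D^2+O(D),
\]
and for large $D$ the maximum is attained at some $t$ with $1\le t\le D-1$. When $C=1$ we have exactly $\Psi_e=\lfloor(D-e)^2/4\rfloor$.

\emph{Lower bound.} Fix $D$ and $1\le t\le D-1$. Take $k=2^D$ and $2n+1=\rho^D$, where $\rho\ge3$ is odd. Player 1 checks in the first $t$ rounds, and in each later round bets so as to multiply the pot by $\rho$. These bets are integral and at least the size of the pot, so they are legal.

Let $\rho\to\infty$. Since $P_i\le\rho^i$, the pot can still be multiplied by $\rho$ in every round after round $i$. So $F_i\to2^{D-i}$ and $V_i\to2^{D-\min\{i,t\}}$. By (\ref{eq:Lambda}), for $j>t$,
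\[
\Lambda_j\to\bar\Lambda_j=1+\sum_{i=1}^tC^{j-i}2^{t-i}.
\]
In these rounds $\mu_j\to0$, so eventually $\beta_j=\Lambda_j\mu_j$ and $Q_j/Q_{j-1}=\Lambda_jf_j\to2\bar\Lambda_j$. Also $Q_t=1$ and $r_jx_j=Q_j(1-1/\rho)/2$. Therefore
\begin{equation}
\label{eq:limit}
w_D\to1+\frac12\sum_{j=t+1}^D\ \prod_{i=t+1}^j2\bar\Lambda_i .
\end{equation}
Keeping only the last term and using (\ref{eq:expl}),
\[
E(D,C)+1\ge2^{-t-1}\prod_{j=t+1}^D\bar\Lambda_j .
\]
If $C=1$ then $\bar\Lambda_j=2^t$, and the right side equals $2^{\psi_1(t)-1}$. In general $\bar\Lambda_j\ge C^{j-1}2^{t-1}$, and the right side is at least $2^{\psi_1(t)-D-1}$. Choosing the best $t$ gives both lower bounds.

\emph{Upper bound.} Fix $n$, $k>V$, and any legal sequence of bets. By (\ref{eq:expl}) it suffices to bound $w_D/V$. Let $\lambda_i=\log(V/V_i)$, which is nonnegative and nondecreasing in $i$. Since $S_i\le V-V_i$, equation (\ref{eq:Lambda}) gives $\Lambda_i\le C^{i-1}2^{\lambda_i}$. By Theorem~\ref{th:form},
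\begin{equation}
\label{eq:Q}
Q_j=M_j\prod_{i\le j}\min\Bigl\{\frac{1+\rho_i}{2},\Lambda_i\Bigr\},
\end{equation}
where a check contributes a factor of 1. We have $M_D=2^{-\lambda_D}V$. Lemma~\ref{le:opt} with $e=1$ and $\lambda=\lambda_D$ now gives
\begin{equation}
\label{eq:QD}
Q_D/V\le2^{\Psi_1+2/D}.
\end{equation}
Since $w_D=Q_D-\ell_D\le Q_D$, this proves the upper bound for $C\ge3$.

For $C=1$ we must gain a further factor of 2. Summing $2r_ix_i=Q_i-\beta_iQ_{i-1}$ over $i$ gives
\[
2w_D=1+Q_D+\sum_{i=1}^D(1-\beta_i)Q_{i-1}.
\]
Consider a round with $\beta_i<1$. Then $2^{\lambda_i}=\Lambda_i<(1+\rho_i)/2$, so for $\lambda=\lambda_i$ the $i$th minimum in Lemma~\ref{le:opt} equals $\lambda_i$. All the other minima are nonnegative. Using (\ref{eq:Q}) and $M_{i-1}\le V_i=2^{-\lambda_i}V$, we obtain
\begin{align*}
\log\frac{Q_{i-1}}V
&\le\sum_{l<i}\min\Bigl\{\log\frac{1+\rho_l}2,\lambda_i\Bigr\}-\lambda_i\\
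&\le\sum_{l=1}^D\min\Bigl\{\log\frac{1+\rho_l}2,\lambda_i\Bigr\}-2\lambda_i\ \le\ \Psi_2+\frac2D .
\end{align*}
Together with (\ref{eq:QD}), this yields
\[
2w_D/V\le1+2^{2/D}\bigl(2^{\Psi_1}+D\,2^{\Psi_2}\bigr)=(1+o(1))\,2^{\Psi_1},
\]
because $\Psi_1-\Psi_2=D/2+O(1)$. The bound does not depend on $n$, $k$, or the bets.
\end{proof}

The loss is already substantial for four rounds, the number played in Texas hold 'em. With $C=1$, $k=16$ and $t=1$, equation (\ref{eq:limit}) gives $w_4\to1+2+8+32=43$, while $V\to16$. So $E(4,1)\ge\frac{27}{16}$, and for suitable stacks the OPE agent is more exploitable than an agent that always folds.

The proof of Theorem~\ref{th:main} lets the stack grow without bound. We next give explicit games in which the winning hand takes the agent's entire stack with certainty.

\begin{proposition}
\label{pr:call}
In each of the following games, the OPE agent has exploitability $(n+1-V)/k$, the same as an agent that always calls.
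\begin{enumerate}
\item[(a)] $C=1$, $D=2t$, $k=2^D$ and $2n+1=(2^t-1)^t$, where $t\ge11$. Here the exploitability is $n^{1-o(1)}$ as $t\to\infty$.
\item[(b)] $D=2$, $n\ge2$, $C\ge8n$ and $k>V$. For $k=4$ the exploitability exceeds $(n-3)/4$. For $n=k=2$ it equals $\frac9{16}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We always have $w_D\le n+1$. By (\ref{eq:expl}) it suffices to find bets totalling $n$ that are all called with probability 1.

(a) For $t\ge11$ we have $(4t-1)^2\le2^t-1$, so the stack allows the pot to be multiplied by $4t-1$ in all $2t$ rounds. Hence
\[
V\ge2^{2t}\Bigl(1-\frac1{4t}\Bigr)^{2t}\ge2^{2t-1}.
\]
Let player 1 check $t$ times, and then multiply the pot by $2^t-1$ in each remaining round. This uses his whole stack. For $j>t$ we have $V_j\le V_t<2^t$, so $\Lambda_j>2^{t-1}=1/\mu_j$, and every bet is called. The estimate of the exploitability follows from $n=2^{t^2+O(1)}$ and $V<k=4^t$.

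(b) Let $N=2n+1\ge5$. Betting 1 and then going all-in shows that $V\ge3N/(N+3)$. Let player 1 instead check and then go all-in. Then $V_1=V_2=2N/(N+1)$, so
\[
g_1\ge\frac{3(N+1)}{2(N+3)}\ge\frac98,\qquad
\Lambda_2=1+C(g_1-1)\ge1+n=\frac1{\mu_2}.
\]
The all-in bet is therefore always called. Finally, $V<4$ for every $n$, and $V=\frac{15}8$ for $n=2$.
\end{proof}

In part (b), player 2 has made no decision before he faces the all-in bet. So the loss remains if each recomputation is required to keep his earlier action probabilities fixed.

A small example shows what goes wrong without community cards. Take $C=1$, $D=2$, $n=12$ and $k=3$. The optimal bets are 2 and then 10, and $V=\frac{25}9$. Suppose that player 1 bets 1 and then 11. The strategies $r^h$ for the two observations, and the agent, call with the following probabilities.
\[
\begin{array}{l|ccc}
 & \text{Bet of }1 & \text{Bet of }11 & \text{Both bets}\\ \hline
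\text{Computed after the first bet} & 14/27 & 3/14 & 27/243\\
\text{Computed after the second bet} & 1/2 & 2/9 & 27/243\\
\text{OPE agent} & 14/27 & 2/9 & 28/243
\end{array}
\]
The undersized first bet is a gift, which allows us to call somewhat more often than $\mu_1=\frac12$ and $\mu_2=\frac3{14}$. The first computation spends the gift in round 1. The second computation finds it better to have saved the gift, and spends it in round 2. The agent does both, and the winning hand earns $\frac{677}{243}$, which exceeds $V=\frac{675}{243}$. Over many rounds these extra calling factors multiply. If each mistake is counted only once, the problem disappears.

\begin{proposition}
\label{pr:safe}
Suppose $k>V$. Calling each bet with probability $\min\{1,g_j\mu_j\}$ is a Nash strategy. It agrees with the OPE agent up to and including the first round with $g_j>1$. In particular, the OPE agent is a Nash strategy when $D=1$.
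\end{proposition}

\begin{proof}
Since $\beta_i\ge\mu_i$, we have $\ell_D\ge0$. Since $Q_i/Q_{i-1}=\beta_i\rho_i\le g_if_i$, we have
\[
w_D\le Q_D\le M_D\,g_1\cdots g_D=V .
\]
So (\ref{eq:nash}) holds. If $g_i=1$ for all $i<j$, then $\Lambda_j=g_j$ by (\ref{eq:rec}).
\end{proof}

\section{Conclusion}
\label{se:conc}

We computed the observable perfect response to every bet in the multi-round no-limit clairvoyance game, whenever always folding is not optimal. With one round these responses form a Nash strategy, and with two rounds they need not. With $D$ rounds and no community cards, their worst-case exploitability is $(1+o(1))2^{\lfloor(D-1)^2/4\rfloor-1}$ initial pots. Under a minimum bet rule, we also showed that payoff-irrelevant community cards increase the leading term of the exponent, and can cost the agent a constant fraction of its stack in two rounds. Thus the theorem that each OPE is a Nash equilibrium does not extend, even approximately, to the agent that recomputes it.

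Our results concern the formulation in~\cite{OPE}, which has a single tremble constraint for the observed history. They do not cover variants in which trembles at different depths vanish at different rates. For $C\ge3$ we have not determined the lower-order terms of the exponent, or the response to bets when the minimum bet rule is removed. It would also be interesting to measure the loss in poker games where both players hold private cards and may raise.

\end{document}
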